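\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On the maximum t-statistic attainable with irrelevant covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a search over all subsets of $p$ irrelevant controls can move a t-statistic when $p$ is any fixed fraction of the degrees of freedom $n$. The outcome and the regressor of interest are arbitrary, and the candidate controls are independent Gaussian noise. The search shifts Fisher's transform of the partial correlation by a deterministic amount that does not depend on the data. We give an exact variational formula for this amount, and hence for the limit of the largest of the $2^p$ t-statistics. The formula is of the type found by Parisi for spin glasses. Its proof uses the Gaussian correlation inequality to separate the two competing tasks of the search. We also obtain the limiting $R^2$ of best subset regression on noise, closed-form bounds, and the number of irrelevant covariates needed to overturn an insignificant result.
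\end{abstract}

\section{Introduction}

A regression coefficient is usually reported for one set of controls chosen among many, and its significance often depends on that choice (Lenz and Sahn, 2021). Tsao, Perry and Cinelli (2024) ask how far the choice can move a t-statistic. Using the formulas of Cinelli and Hazlett (2020), they bound the t-statistics of all $2^p$ subsets of $p$ covariates in terms of two $R^2$ values. They point out that the bound may be loose, and they leave open how to get tight bounds without fitting every regression.

The basic benchmark for this question is a pool of covariates unrelated to the problem, since any movement is then produced by the search alone. How large a t-statistic can be manufactured from noise? How many covariates does it take? When $p$ is small relative to the sample size, the covariates act separately and the answer is elementary. When $p$ is proportional to it, the effect of each covariate depends on which others are included, and the maximum is the ground state of a disordered system.

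In this paper we compute that maximum exactly, in the limit, for every ratio $p/n\to\gamma\in(0,1)$. These are the ratios at which the regression on all candidates leaves a positive fraction of the degrees of freedom. To our knowledge, even the existence of the limit was not known.

Earlier work takes several forms. Leamer (1978) bounds a coefficient over all linear restrictions on the controls, and Knaeble et al.\ (2024) search subsets by branch and bound. Berk et al.\ (2013) study the largest t-statistic over submodels for fixed designs. For noise covariates, Freedman (1983) analyzes one round of screening, Fan, Shao and Zhou (2018) treat the best correlation attainable by sparse subsets, and Hu and Yang (2026) study sign reversals produced by variables picked from a large pool. For best subset approximation with proportionally many variables there are non-rigorous replica calculations (Nakanishi-Ohno et al., 2016).

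Our methods come from spin glass theory. The classical proof of the Parisi formula (Talagrand, 2006) needs a convexity property that fails here. For the upper bound we adapt the idea of Mourrat (2021) of working at a maximizer of an enriched free energy. For the lower bound we use the scheme of Aizenman, Sims and Starr (2003). Chen, Issa and Mourrat (2025) combine bounds of these two kinds for other nonconvex models, and we claim no novelty for that strategy. The new difficulty is that a specification search must fit one vector well and another badly \emph{with the same covariates}. We show that the two tasks interact only through the choice of the subset, by combining a least squares identity with the Gaussian correlation inequality of Royen (2014).

\section{Preliminaries}

\subsection{Problem setup}

Let $Y$ be the outcome, $D$ the regressor of interest, and $\mathbf X$ the controls that are always included. To test a nonzero value $\lambda_0$ of the coefficient, replace $Y$ by $Y-\lambda_0D$. We partial out $\mathbf X$ and identify the orthogonal complement of its columns with $\mathbb R^n$. From now on $Y$ and $D$ are arbitrary fixed, linearly independent vectors in $\mathbb R^n$.

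The candidate controls are the columns $Z_1,\dots,Z_p$ of a matrix $\bZ$ with independent standard Gaussian entries. For $S\subseteq\{1,\dots,p\}$, let $\Pi_S$ be the projection onto the orthogonal complement of $\{Z_i:i\in S\}$. Let $\rho_S$ be the cosine of the angle between $\Pi_SY$ and $\Pi_SD$, and let $z_S=\artanh\rho_S$ be its Fisher transform. The classical t-statistic of $D$ after adjusting for $S$ is
\begin{equation}\label{eq:t}
t_S=\sqrt{n-|S|-1}\,\sinh z_S .
\end{equation}
We write $t_r,\rho_r,z_r$ for the values in the restricted regression, $S=\emptyset$.

\subsection{An angle inequality}

Let $u$ and $v$ be the unit vectors in the directions $Y/\|Y\|+D/\|D\|$ and $Y/\|Y\|-D/\|D\|$. They are orthogonal. Let $E_S$ be the Gram matrix of $\Pi_Su$ and $\Pi_Sv$, and let $\cond(E_S)$ be the ratio of its larger to its smaller eigenvalue. Since $e^{z_S}$ is the cotangent of half the angle between the residuals, a classical inequality takes the following form.

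\begin{theorem}[Bauer and Householder, 1960]\label{thm:bh}
$|z_S-z_r|\le\frac12\log\cond(E_S)$.
\end{theorem}

If $E_S$ is diagonal, direct calculation gives
\begin{equation}\label{eq:diag}
z_S-z_r=\tfrac12\log\big(\|\Pi_Su\|^2/\|\Pi_Sv\|^2\big).
\end{equation}
To raise the t-statistic, then, one looks for covariates that explain much of $v$ and little of $u$.

\section{Results}

We first give the exact limit. We then derive closed-form bounds and count the covariates needed for a reversal. Throughout,
\[
f(\xi,\eta)=\tfrac12(\xi^2-\eta^2).
\]

\subsection{On the limit of the maximum t-statistic}

\begin{definition}[Scheme]
A scheme $\ba$ consists of numbers $0=m_0<m_1<\dots<m_K$ and variances $a_l,b_l\ge0$, $0\le l\le K$, such that $\sum a_l>0$, $\sum b_l>0$ and $\sum m_la_l<1$. Its weights are
\[
\theta_1=\frac{\sum a_l}{1-\sum m_la_l},\qquad \theta_2=\frac{\sum b_l}{1+\sum m_lb_l}.
\]
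Let $g_l\sim N(0,\diag(a_l,b_l))$. For a function $F$ on $\mathbb R^2$, set $F_K=F$ and
\[
F_{l-1}(w)=\frac1{m_l}\log\E\, e^{m_lF_l(w+g_l)},\qquad T_\ba[F]=\E F_0(g_0).
\]
\end{definition}

\begin{definition}[Search radius]
For $0<\kappa<\gamma<1$ and $\nu\in\mathbb R$, let $\mathcal E(\ba,\nu)=\gamma\,T_\ba[(\nu+f)_+]-T_\ba[f]$. The search radius is
\[
\zeta(\gamma,\kappa)=\inf\Big\{\tfrac12\log(\theta_1/\theta_2):\ \mathcal E(\ba,\nu)\le\nu\kappa\Big\},
\]
where the infimum is over all schemes $\ba$ and all $\nu$.
\end{definition}

\begin{theorem}[Exact limit of specification search]\label{thm:main}
Suppose $p/n\to\gamma\in(0,1)$ and $z_r\to z_0\in\mathbb R$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $k/n\to\kappa\in(0,\gamma)$, then
\[
\max_{|S|=k}z_S\to z_0+\zeta(\gamma,\kappa),\qquad \min_{|S|=k}z_S\to z_0-\zeta(\gamma,\kappa).
\]
\item[(ii)] Over all $2^p$ specifications,
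\[
\frac1{\sqrt n}\max_S|t_S|\to\sup_{0<\kappa<\gamma}\sqrt{1-\kappa}\,\sinh\big(|z_0|+\zeta(\gamma,\kappa)\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The radius does not depend on $Y$ or $D$. It is a sharp threshold for sign reversals. With probability tending to one, some $k$ irrelevant covariates reverse the sign of the estimate if $0<|z_0|<\zeta(\gamma,\kappa)$, and no $k$ of them do if $|z_0|>\zeta(\gamma,\kappa)$.
\end{remark}

The same formula gives the fit that variable selection extracts from noise.

\begin{corollary}[Best subset regression]\label{cor:r2}
If $p/n\to\gamma\in(0,1)$ and $k/n\to\kappa\in(0,\gamma)$, then in probability
\[
\max_{|S|=k}R^2_{Y\sim \bZ_S|\mathbf X}\to1-\sup_{\ba,\nu}\frac{2\{\nu\kappa-\mathcal E(\ba,\nu)\}}{\theta_1}.
\]
\end{corollary}

Both statements follow from an exact evaluation of a weighted sum over all specifications.

\begin{theorem}[Free energy of subset selection]\label{thm:free}
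Let $v\sim N(0,\theta_1I_n)$ and $u\sim N(0,\theta_2I_n)$ be independent of each other and of $\bZ$, with $\theta_1,\theta_2>0$. If $p/n\to\gamma\in(0,1)$, then for every $\nu$,
\[
\frac1n\log\sum_S\exp\Big(\nu|S|-\tfrac12\|\Pi_Sv\|^2+\tfrac12\|\Pi_Su\|^2\Big)
\]
converges in probability to
\[
\mathcal P(\theta,\nu)=\inf_\ba\Big\{\gamma\,T_\ba[\log(1+e^{\nu+f})]-T_\ba[f]\Big\}.
\]
The infimum is over schemes with $m_K=1$ and weights $\theta=(\theta_1,\theta_2)$.
\end{theorem}

\begin{remark}
The first term measures the value of one more optional covariate. The second measures the effect of one more compulsory covariate, which is the same as losing one observation. The scheme describes how the residuals of good specifications are correlated with each other.
\end{remark}

\subsection{On the number of covariates needed to reverse insignificance}

Every feasible scheme gives an upper bound on the search radius. The simplest has $K=0$.

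\begin{corollary}[Closed-form bounds]\label{cor:bounds}
Let $\bar\rho\in(0,1)$ be the unique solution of
$\pi\rho=\gamma\{\sqrt{1-\rho^2}+\rho\arccos(-\rho)\}$. Then
\[
\frac2\pi\log\frac2{2-\gamma}\ \le\ \zeta(\gamma,\gamma/2)\ \le\ \sup_\kappa\zeta(\gamma,\kappa)\ <\ \artanh\bar\rho .
\]
\end{corollary}

The lower bound comes from a search that looks at each candidate once. The last inequality is strict, so schemes with $K\ge1$ are needed at every $\gamma$. Both bounds are asymptotic to $\gamma/\pi$ as $\gamma\to0$, in agreement with the following elementary result.

\begin{theorem}[Few covariates]\label{thm:few}
If $p\to\infty$, $p/n\to0$ and $t_r$ is bounded, then
\[
\max_S|t_S|=|t_r|+(1+o_P(1))\frac{p}{\pi\sqrt n}.
\]
\end{theorem}

\begin{remark}\label{rmk:rvi}
For a critical value $t^*>|t_r|$, reversals therefore begin at $p\approx\pi(t^*-|t_r|)\sqrt n$. In terms of the robustness value for insignificance of Tsao, Perry and Cinelli (2024), this is $p/n\approx\pi\times\mathrm{RVI}$.
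\end{remark}

\section{Numerical Example}

Table~\ref{tab} evaluates Corollary~\ref{cor:bounds} at $z_0=0$. For comparison, both $R^2$ values of the full pool tend to $\gamma$, so the bound of Tsao, Perry and Cinelli (2024), divided by $\sqrt n$, tends to $\gamma/\sqrt{1-\gamma}$. In each column it exceeds the true limit by a factor of more than three.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}\toprule
$\gamma$ & 0.10 & 0.25 & 0.50 & 0.75\\\midrule
Lower bound & 0.031 & 0.079 & 0.159 & 0.240\\
Upper bound & 0.034 & 0.092 & 0.223 & 0.457\\
Bound from the two $R^2$ values & 0.105 & 0.289 & 0.707 & 1.500\\\bottomrule
\end{tabular}
\caption{Bounds on the limit of $\max_S|t_S|/\sqrt n$.}\label{tab}
\end{table}

In the vote-by-mail regression examined by those authors, $t_r=0.118$ with $4{,}307$ degrees of freedom. Their bound stops excluding a reversal at about 120 irrelevant candidates. The approximation of Remark~\ref{rmk:rvi} says that about 380 are needed.

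\section{Discussion}

Irrelevant covariates can be made to produce significance. A pool of order $\sqrt n$ suffices, and a pool of order $n$ produces t-statistics of order $\sqrt n$, as a real effect would. Near the threshold every subset has vanishing $R^2$, so standard errors barely change and the whole reversal comes from the point estimate. This is the pattern emphasized by Lenz and Sahn (2021) and by Tsao, Perry and Cinelli (2024).

Our results settle the question of tight bounds asymptotically, for independent Gaussian candidates. They do not cover arbitrary fixed covariates or $\gamma\ge1$. Nor do they say whether the limit can be reached by an efficient search.

\appendix
\section{Deferred proofs}

Sections~\ref{s:tools}--\ref{s:lower} prove Theorem~\ref{thm:free}. Section~\ref{s:rest} proves the other results.

\subsection{Three known tools}\label{s:tools}

Fix $0=m_0<\dots<m_K=1$. The Ruelle cascade with parameters $m_1,\dots,m_{K-1}$ is a random probability measure on the leaves of an infinitely branching tree of depth $K-1$. Attach independent marks to the vertices, identically distributed at each depth, with the root at depth $0$. A \emph{state} $\alpha$ is a leaf together with one more mark, of depth $K$, which is integrated against its law. Write $w$ for the resulting random measure on states.

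Independent draws from a random measure are called \emph{replicas} and are indexed by superscripts. Let $\alpha^1\wedge\alpha^2$ be the depth of the last common vertex of two replicas, and put $\alpha^1\wedge\alpha^1=K$. Then $\Pr(\alpha^1\wedge\alpha^2\ge l)=1-m_l$.

\medskip\noindent\textbf{(T1) Invariance} (Bolthausen and Sznitman, 1998; Panchenko, 2013, Chapters 2 and 4). Let $F=F_K$ be a function of the marks along a state. Suppose that $F_{l-1}=m_l^{-1}\log\E_le^{m_lF_l}$ is finite for each $l$, where $\E_l$ integrates the mark of depth $l$. Given the root mark, $\log\int e^Fdw-F_0$ has mean zero and moments bounded in terms of the $m_l$ alone. Reweighting $w$ by $e^F$ and relabelling gives a cascade with the same parameters. Its marks are independent of its weights and are generated down the tree with densities $e^{m_l(F_l-F_{l-1})}$.

In particular, if $W$ is the sum of marks with laws $N(0,\diag(a_l,b_l))$, then $T_\ba[F]=\E\log\int e^{F(W)}dw$.

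\medskip\noindent\textbf{(T2) Synchronization} (Panchenko, 2018; Panchenko, 2013, Chapter 2). Let $(R_{ab})_{a,b\ge1}$ be a random positive semidefinite array of square blocks, with a constant diagonal block and a law invariant under finite permutations of the indices. Suppose it satisfies the Ghirlanda--Guerra identities
\begin{equation}\label{eq:gg}
J\,\E[\Phi\, C_{1,J+1}]=\E\Phi\;\E C_{12}+\sum_{b=2}^J\E[\Phi\, C_{1b}].
\end{equation}
Here $\Phi$ is any bounded function of the blocks with indices at most $J$. The kernel $C_{ab}$ is any product of forms $\lambda^\top R_{ab}^{\circ d}\lambda$, where $\circ d$ is an entrywise power. Then $R_{12}$ is almost surely a symmetric, positive semidefinite, nondecreasing Lipschitz function of $\tr R_{12}$. The array is a limit in law of arrays that are nondecreasing functions of $\alpha^a\wedge\alpha^b$ in cascades. Functions of $\alpha^a\wedge\alpha^b$ in a cascade themselves satisfy \eqref{eq:gg}.

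\medskip\noindent\textbf{(T3) Gaussian correlation} (Royen, 2014; the monotone form is what is proved there and in Lata\l a and Matlak, 2017). Let two centered, jointly Gaussian vectors have their cross-covariance multiplied by $t\in[0,1]$. The probability that each lies in a given symmetric convex set is nondecreasing in $t$.

\subsection{An enriched model}

Fix a cascade whose marks include pairs of independent standard Gaussian vectors in $\mathbb R^n$. Let $v_\alpha$ and $u_\alpha$ be the sums along $\alpha$ of the first and second members, scaled at depth $l$ by $\Delta_{1l}^{1/2}$ and $\Delta_{2l}^{1/2}$. For a configuration $\sigma=(S,\alpha)$ put
\[
x=\Pi_Sv_\alpha,\qquad r=\Pi_Su_\alpha,\qquad \bx=(x,r)\in\mathbb R^{n\times2},\qquad N_S=n-|S|,
\]
\[
H(\sigma)=\nu|S|-\tfrac12\|x\|^2+\tfrac12\|r\|^2+h(\sigma),\qquad
\mathcal Z=\sum_S\int e^Hdw,\qquad \F=\E\log\mathcal Z .
\]
Write $\av\cdot$ for the Gibbs measure, which has density proportional to $e^H$. Apart from $h$, the model of Theorem~\ref{thm:free} is the case $\Delta_{j0}=\theta_j$ and $\Delta_{jl}=0$ for $l\ge1$. We call this the \emph{original point}.

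The term $h=\sum_jy_jh_j$, with $y_j\in[0,3]$, is a small perturbation. Let $\hat x=x/(n+\|x\|^2)^{1/2}$ and define $\hat r$ likewise. Assign orthonormal vectors, orthogonal to $\mathbb R^n$, to the non-root vertices, and let $\hat e$ be $K^{-1/2}$ times their sum along $\alpha$. Let $\hat R_{ab}$ be the $3\times3$ matrix of inner products between the triples $(\hat x,\hat r,\hat e)$ of replicas $a$ and $b$. Put $s=n^{1/3}$.
\begin{itemize}
\item The terms $h_1,\dots,h_4$ are $s^2$ times $\|\hat x\|^2$, $\|\hat r\|^2$, $\hat x\cdot\hat r$ and $|S|/n$.
\item List as $C_5,C_6,\dots$ the kernels of (T2) with rational $\lambda$. For $j\ge5$, the $h_j$ are independent centered Gaussian polynomials in the triple, with covariances $s^2\omega_jC_j(\hat R_{12})$. Each coefficient belongs to the mark of the deepest vertex it involves.
\end{itemize}
The constants $\omega_j>0$ are so small that $\sum\omega_j\sup|C_j|\le1/6$ and the corresponding sums for derivatives up to order four are finite. Gaussian integration by parts shows that $|\partial\F/\partial y_j|\le s^2$ and that $h$ changes $\F$ by $O(s^2)$.

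All estimates below are uniform for large $n$, for $p\le\bar\gamma n$ with a fixed $\bar\gamma\in(\gamma,1)$, and for $\Delta\ge0$ in a compact set on which $\sum_lm_l\Delta_{2l}<1$ and $\sum_l\Delta_{jl}>0$ for $j=1,2$.

Suppose $U(\sigma)$ is linear in the Gaussian coefficients of $h$. Let $k_{ab}$ be the covariance of $U(\sigma^a)$ and $h(\sigma^b)$ given all other randomness. Integration by parts gives $\E\av{U^2}=\E\av{\var U}+\E\av{U(\sigma^1)(k_{11}-k_{12})}$, and hence
\begin{equation}\label{eq:ibp}
\E\av{U^2}\le2\E\av{\var U}+\E\av{(k_{11}-k_{12})^2}.
\end{equation}
The first and second derivatives of $(\hat x,\hat r)$ in $(v_\alpha,u_\alpha)$ have norms $O(n^{-1/2})$ and $O(n^{-1})$. Applying \eqref{eq:ibp} to $h_j$ and to the derivatives of $h$ in either response gives
\begin{equation}\label{eq:hsmall}
\E\av{h_j^2}\le Cs^4,\qquad \E\av{\|\nabla h\|^2+|\tr\nabla^2h|}\le Cs^2 .
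\end{equation}

Now let $g$ be a new standard Gaussian column. Let $\bx'$ be the residuals after adjusting for both $S$ and $g$, and let $H'$ be $H$ with $\bx'$ in place of $\bx$. Write $\av\cdot'$ for its Gibbs measure, and set
\[
\Xi=\av{e^{H'-H}},\qquad W=(\xi,\eta)=g^\top\bx/\sqrt{N_S}.
\]
Given the system, $W$ is a Gaussian field. Its covariance is the \emph{overlap}
\[
R_{ab}=(\bx^a)^\top\bx^b/\sqrt{N_{S^a}N_{S^b}}.
\]
The system with $g$ as an extra candidate has a Gibbs measure $\av\cdot^+$ on pairs $(\sigma,\epsilon)$, where $\epsilon\in\{0,1\}$ records whether $g$ is included. Relative to $\av\cdot$, its density is proportional to $\exp\{\epsilon(\nu+o(1)+H'-H)\}$.

By rotation invariance, the primed system is the system in dimension $n-1$, except that $h$ is normalized with $n$. Renormalizing changes the mean and covariance of $h$ by $O(s^2/n)$. Therefore
\begin{equation}\label{eq:inc}
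\begin{aligned}
\F(n,p+1)-\F(n,p)&=\E\log(1+e^\nu\Xi)+o(1),\\
\F(n,p)-\F(n-1,p)&=-\E\log\Xi+o(1).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:mom}
Under both $\E\av\cdot$ and $\E\av\cdot'$, the quantities
\[
\frac{\|v_\alpha\|^2+\|u_\alpha\|^2}n,\quad \frac n{\|\Pi_Sg\|^2},\quad \|W\|,\quad \|\bx'-\bx\|,\quad \|(\bx'^{1}-\bx^1)^\top\bx^2\|
\]
have bounded moments of each fixed order, and $H'-H$ has bounded second moment. Under $\E\av\cdot$, $H'-H-f(W)\to0$ in probability. Moreover $\E(\log\Xi)^2\le C$ and $\var\log\mathcal Z\le Cn$.
\end{lemma}

\begin{proof}
Let $U=\delta(\|v_\alpha\|^2+\|u_\alpha\|^2)$ with $\delta>0$ small. Markov's inequality gives $\av{U^d}\le C_d(1+\log\av{e^U})^d$. We bound the numerator of $\av{e^U}$ using $H\le|\nu|p+\frac12\|u_\alpha\|^2+h$, averaging over $h$, and applying (T1). The recursion is finite because $\sum m_l\Delta_{2l}<1$. We bound the denominator by keeping only $S=\emptyset$ and applying Jensen's inequality. This shows that $\log\av{e^U}$ is $O(n)$ in every $L^d$. The same argument applies to $H'$.

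Under $\E\av\cdot$ the column $g$ is independent of the replicas, and $\bx-\bx'=\Pi_Sg\,g^\top\bx/\|\Pi_Sg\|^2$. The other four bounds follow. Without $h$, we have $H'-H=f(W)N_S/\|\Pi_Sg\|^2$, and the last ratio tends to one.

For $\E\av\cdot'$, rotate $g$ onto the last coordinate axis. Let $\tilde\bZ$ be the first $n-1$ rows of $\bZ$, and let $z$ be the last row restricted to $S$. Put $G=\tilde\bZ_S^\top\tilde\bZ_S$ and $\lambda=z^\top G^{-1}z$. Let $\mathbf e\in\mathbb R^{1\times2}$ be the errors in predicting the last responses from the first $n-1$ rows. Then
\[
\|\Pi_Sg\|^2=\frac{\|g\|^2}{1+\lambda},\qquad
\bx-\bx'=\frac1{1+\lambda}\begin{pmatrix}-\tilde\bZ_SG^{-1}z\\1\end{pmatrix}\mathbf e .
\]
The last row of the data does not enter $H'$, so it remains Gaussian and independent of the rest. Also $\|G^{-1}\|\le1/\lambda_{\min}(\tilde\bZ^\top\tilde\bZ)$, and $n/\lambda_{\min}$ has bounded moments because $p\le\bar\gamma n$. The four bounds follow again. Without $h$, $|H'-H|\le\|\bx'-\bx\|^2$.

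Under either measure, priming a replica thus changes $\hat R_{ab}$ by $O(1/n)$ in every $L^d$. By \eqref{eq:ibp}, the change in $h$ has second moment $O(s^2/n)$. This proves the claims about $H'-H$. Jensen's inequality gives $\av{H'-H}\le\log\Xi\le\av{H'-H}'$, so $\E(\log\Xi)^2\le C$.

Finally, condition on the cascade weights and apply the Efron--Stein inequality to the $n$ rows and to $h$. Deleting a row changes $\log\mathcal Z$ by a copy of $\log\Xi$, and $h$ contributes $O(s^2)$ by the Gaussian Poincar\'e inequality. The conditional mean given the weights has bounded variance by (T1).
\end{proof}

Call a sequence of systems \emph{stable} if every $y_j$ lies in $[1,2]$ and, for each $j$,
\[
\E\av{|h_j-\E\av{h_j}|}=o(s^2).
\]
Let $\delta=n^{-1/12}$ and $d_j=\F(y_j+\delta)+\F(y_j-\delta)-2\F(y_j)$, with the other parameters held fixed. The variables $L_\pm=\log\av{\exp\{\pm\delta(h_j-\E\av{h_j})\}}$ have nonnegative means that sum to $d_j$. Their standard deviations are $O(\sqrt n)$. Since $\delta\av{|h_j-\E\av{h_j}|}\le\log2+|L_+|+|L_-|$,
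\begin{equation}\label{eq:stable}
\E\av{|h_j-\E\av{h_j}|}\le(d_j+C\sqrt n)/\delta .
\end{equation}
The right side is $O(n^{7/12})=o(s^2)$ whenever $d_j\le2s^2\delta^2$.

\subsection{Limits of stable sequences}

Along a stable sequence, $h_1,\dots,h_4$ force $|S|/n$ and $R_{11}$ to concentrate at constants. Pass to a subsequence on which $\Delta$ converges, $p/n\to\gamma'$, $|S|/n\to\kappa'$, $R_{11}\to\bar q$, and the array $\hat R$ converges in law. For $j\ge5$, integration by parts gives
\[
\E\av{\Phi\,h_j(\sigma^1)}=y_js^2\omega_j\,\E\Big\langle\Phi\Big(\sum_{b\le J}C_j(\hat R_{1b})-JC_j(\hat R_{1,J+1})\Big)\Big\rangle .
\]
Comparing with $\Phi=1$ and using stability, we get \eqref{eq:gg} in the limit.

In the limit $R$ is a fixed diagonal rescaling of a block of $\hat R$. By (T2), $R_{12}$ and $\alpha^1\wedge\alpha^2$ are nondecreasing functions of one uniform variable $m\in(0,1)$. We write $q(m)$ for the first function. It satisfies $0\preceq q(m)\preceq\bar q$.

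Also by (T2), there are \emph{approximating cascades}. Each carries a field $W$ that is a sum of marks $N(0,\Gamma_l)$, $\Gamma_l\succeq0$, and a nondecreasing function of its depth that stands for the original $\alpha^a\wedge\alpha^b$. Their joint arrays converge in law to the same limit.

Put $\varsigma_1=1$, $\varsigma_2=-1$, and define the concave nonincreasing functions
\begin{equation}\label{eq:ell}
\ell_j(m)=\varsigma_j-\bar q_{jj}+\int_m^1q_{jj},\qquad 0\le m\le1 .
\end{equation}

\begin{lemma}\label{lem:grad}
In the limit, for $j=1,2$,
\begin{equation}\label{eq:euler}
\frac1n\frac{\partial\F}{\partial\Delta_{jl}}\to-\frac{1-\kappa'}2\,\ell_j(m_l),
\qquad \sum_l\Delta_{jl}\,\ell_j(m_l)=\varsigma_j\bar q_{jj}.
\end{equation}
Moreover $\bar q_{11}$, $\bar q_{22}$ and $\ell_1(0)$ are positive.
\end{lemma}

\begin{proof}
With derivatives of $H$ taken in the $j$th response, integration by parts gives
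\[
2\,\partial\F/\partial\Delta_{jl}=\E\big\langle\tr\nabla^2H+\|\nabla H\|^2-1\{\alpha^1\wedge\alpha^2\ge l\}\,\nabla H(\sigma^1)\cdot\nabla H(\sigma^2)\big\rangle .
\]
At $\Delta_{jl}=0$ this is a one-sided derivative. By \eqref{eq:hsmall}, $h$ contributes $o(n)$. Without $h$, the trace is $-\varsigma_jN_S$ and the gradient is $-x$ or $r$. By (T1) the indicator has mean $1-m_l$, so in the limit it is the indicator of $m>m_l$. This proves the first claim.

Scaling the first response gives $\sum_l\Delta_{1l}\,\partial\F/\partial\Delta_{1l}=-\frac12\E\av{\|x\|^2}+o(n)$, and similarly for the second. This proves the second claim. If $\bar q_{jj}=0$, then $\ell_j\equiv\varsigma_j$, and \eqref{eq:euler} gives $\sum_l\Delta_{jl}=0$, which is excluded. Since $\ell_1$ is nonincreasing, \eqref{eq:euler} then gives $\ell_1(0)>0$.
\end{proof}

On an approximating cascade, define $\Xi$, $\av\cdot'$ and $\av\cdot^+$ by taking $H'-H=f(W)$.

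\begin{lemma}\label{lem:cav}
The quantities $\E\log\Xi$ and $\E\log(1+e^\nu\Xi)$ have the same limits along the stable sequence and along any approximating cascades. So does the joint law under $\E\av\cdot^+$ of the overlaps, depths, fields $W$ and bits $\epsilon$ of finitely many replicas, and all their moments are bounded. The systems with $p$ and $p+1$ candidates have the same limiting array.
\end{lemma}

\begin{proof}
We first bound $W$ under $\E\av\cdot'$ on the cascades. Put $\Lambda_l=\diag(1,-1)-\sum_{i>l}m_i\Gamma_i$. Eventually its first diagonal entry exceeds $\ell_1(0)/2$ and its second is at most $-1$, so the inverses are uniformly bounded. Gaussian integration in (T1) gives $F_l(w)=\frac12w^\top\Lambda_l^{-1}w+\text{const}$. Let $W_l$ be the partial sums of the marks. Under the reweighted law, $\Lambda_l^{-1}W_l$ is a centered Gaussian martingale with increment covariances $\Lambda_{l-1}^{-1}\Gamma_l\Lambda_l^{-1}$. Hence $W$ has bounded moments.

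Along either sequence, replace $e^{H'-H}$ by $\min(e^{H'-H},L)$, and call its average $\Xi_L$. Then $0\le1-\Xi_L/\Xi\le\av{1\{H'-H>\log L\}}'$, whose mean tends to zero uniformly as $L\to\infty$. By Jensen's inequality $\log\Xi_L$ and $\log\Xi$ are bounded in $L^2$. So truncation has a uniformly small effect on all the quantities in the statement.

For fixed $L$, Lemma~\ref{lem:mom} lets us replace $H'-H$ by $f(W)$. An average over $J$ replicas approximates $\Xi_L$ with mean squared error at most $L^2/J$, and $1/\Xi_L$ is bounded in probability. Each quantity is therefore uniformly approximated by the mean of a bounded continuous function of finitely many overlaps, depths and fields. The fields are Gaussian given the overlaps, so these means have common limits.

The moment bounds hold because $\av\cdot^+$ is a mixture of $\av\cdot$ and $\av\cdot'$. For the last claim, reweighting a cascade preserves the law of its array by (T1), and including $g$ changes overlaps by $o(1)$.
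\end{proof}

\subsection{The two residuals decouple}

\begin{lemma}\label{lem:cross}
For every limit of a stable sequence, $\bar q$ and almost every $q(m)$ are diagonal.
\end{lemma}

\begin{proof}
Write $c_{ab}$ for the $(1,2)$ entry of $R_{ab}$, and put $\mu_{ab}=\sum_{l\le\alpha^a\wedge\alpha^b}\Delta_{1l}$. We compute one quantity in two ways and obtain opposite signs.

\emph{Step 1: a least squares identity.} Work in the system with $p+1$ candidates. If $\hat\beta_i$ are the fitted coefficients of $v_\alpha$, then for two replicas
\[
(v_{\alpha^1}-x^1)\cdot r^2=\sum_i\hat\beta_i^1\,Z_i\cdot r^2 .
\]
Multiply by $\phi=\phi(\tr R_{12})$, with $\phi$ smooth and compactly supported, and take expectations. By exchangeability each term on the right contributes as much as the column $g$. Its term is
\[
\epsilon^1(1-\epsilon^2)\,\xi^1\eta^2\,\sqrt{N_{S^1}N_{S^2}}/\|\Pi_{S^1}g\|^2 .
\]
The last ratio has bounded moments. It tends to one in probability under $\E\av\cdot$, and so under $\E\av\cdot^+$ by the truncation in Lemma~\ref{lem:cav}.

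On the left, integrate by parts in $v_{\alpha^1}$. Derivatives of $\phi$ and $h$ contribute $o(n)$, so
\[
\E\av{\phi\,v_{\alpha^1}\cdot r^2}^+=-\E\av{\phi\,(\mu_{11}x^1+\mu_{12}x^2-2\mu_{13}x^3)\cdot r^2}^++o(n).
\]
By Lemma~\ref{lem:cav}, along approximating cascades,
\begin{equation}\label{eq:key}
\gamma'\,\E\av{\phi\,\epsilon^1(1-\epsilon^2)\xi^1\eta^2}^+
=-(1-\kappa')\,\E\av{\phi\,(c_{12}+\mu_{11}c_{12}+\mu_{12}c_{22}-2\mu_{13}c_{32})}+o(1).
\end{equation}
By the Arzel\`a--Ascoli theorem, this holds uniformly over $\phi$ with bounded supremum and Lipschitz norms. The same integration by parts applied to the one-replica identity $(v_\alpha-x)\cdot r=0$ gives
\begin{equation}\label{eq:self}
\E\av{c_{11}+\mu_{11}c_{11}-\mu_{12}c_{12}}=o(1).
\end{equation}

\emph{Step 2: paths.} For the rest of this proof, $K$, $m_l$ and $\wedge$ refer to an approximating cascade. For $\tau\in[0,K+1]$, let $m(\tau)=m_l$ on $[l,l+1)$, with $m(K+1)=1$. Let $c(\tau)$, $\mu(\tau)$ and $b(\tau)$ start at zero and be linear on each $[l,l+1]$. Their increments there are the depth-$l$ increments of $c_{ab}$, of $\mu_{ab}$ and of the variance of $\eta$. Replicas with $\alpha^1\wedge\alpha^2=l$ correspond to $\tau=l+1$, so averaging over two replicas is integration against $dm$. Put
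\[
\check c(\tau)=\int_\tau^{K+1}m\,dc,\qquad M(\tau)=1+\int_\tau^{K+1}m\,d\mu,\qquad P(\tau)=1+\int_\tau^{K+1}m\,db,
\]
\[
Q(\tau)=\int_0^\tau(M\,dc+\check c\,d\mu),\qquad \bar Q=Q(K+1).
\]
Then the expectation on the right of \eqref{eq:key} is $\int\phi\,Q\,dm$, and \eqref{eq:self} says that $\bar Q=o(1)$.

By bilinearity it suffices to check this for $\mu_{ab}=1\{\alpha^a\wedge\alpha^b\ge i\}$ and $c_{ab}=1\{\alpha^a\wedge\alpha^b\ge l\}$, say with $i\le l$. The tree structure gives $\mu_{13}c_{32}=\mu_{12}c_{32}$. By \eqref{eq:gg}, the conditional mean of $2c_{32}$ given $\alpha^1\wedge\alpha^2$ is $c_{12}+1-m_l$. So the three bilinear terms in \eqref{eq:key} have conditional mean $m_l\mu_{12}$, and those in \eqref{eq:self} have mean $m_l$. These are the corresponding values of $Q-c$.

\emph{Step 3: the correlation inequality.} Reweight the cascade by $e^{-\eta^2/2}$. In (T1), $F_l=-\eta_l^2/(2P(l+1))+\text{const}$, where $(\xi_l,\eta_l)$ are the partial sums of the marks. Given the past, the reweighted mark of depth $l$ is Gaussian with
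\[
\text{mean }-\frac{m_l\eta_{l-1}}{P(l)}\Gamma_le_2,\qquad
\text{covariance }\Gamma_l-\frac{m_l}{P(l)}\Gamma_le_2e_2^\top\Gamma_l ,
\]
where $e_2=(0,1)^\top$. It follows that $\xi_l-\check c(l+1)\eta_l/P(l+1)$ and $\eta_l/P(l+1)$ are martingales with independent Gaussian increments, ending at $\xi$ and $\eta$. The cross-covariance of their $l$th increments is
\[
\frac{(\Gamma_l)_{12}P(l+1)-\check c(l+1)(\Gamma_l)_{22}}{P(l)P(l+1)}.
\]
After reweighting we therefore again have a cascade with an independent centered Gaussian field. Its cross-covariance is
\[
c^\sharp(\tau)=\int_0^\tau\Big(\frac{dc}P-\frac{\check c\,db}{P^2}\Big).
\]
Since $|(\Gamma_l)_{12}|\le\tr\Gamma_l$, this is a uniformly bounded and uniformly Lipschitz function of $\tr R_{12}$. It may be used as $\phi$ in \eqref{eq:key}.

Let $w^\sharp$ be the reweighted measure. Under $\av\cdot^+$, the events $\epsilon=1$ and $\epsilon=0$ have masses proportional to
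\[
A=\int e^{\nu+\xi^2/2}dw^\sharp,\qquad B=\int e^{\eta^2/2}dw^\sharp .
\]
Condition on the weights, integrate out the last mark, and for now keep finitely many leaves, including the heaviest. Then $A$ is an even convex function of the field $\xi$ alone, and $B$ is an even convex function of the field $\eta$ alone. Multiply their cross-covariance by $t$. By (T3), $\E[e^{-\lambda A}e^{-\lambda B}]$ is nondecreasing in $t$ for every $\lambda>0$. The formula
\[
\log(A+B)=\int_0^\infty(e^{-\lambda}-e^{-\lambda A}e^{-\lambda B})\,d\lambda/\lambda
\]
shows that $\E\log(A+B)$ is nonincreasing in $t$. By Gaussian interpolation, its derivative at $t=1$ is $-\E\av{c^\sharp\epsilon^1(1-\epsilon^2)\xi^1\eta^2}^+$. Hence
\begin{equation}\label{eq:royen}
\E\av{c^\sharp\,\epsilon^1(1-\epsilon^2)\,\xi^1\eta^2}^+\ge0 .
\end{equation}

Dominated convergence restores all the leaves. Indeed, by Jensen's inequality the truncated Gibbs average is bounded in absolute value by a constant times
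\[
\log\int e^{(1+\delta)\xi^2/2}dw^\sharp+\log\int e^{(1+\delta)\eta^2/2}dw^\sharp-2\log w^\sharp_{\max},
\]
where $w^\sharp_{\max}$ is the largest leaf weight. For small $\delta>0$ this is integrable, as one sees by undoing the reweighting and using (T1) and $\ell_1(0)>0$.

\emph{Step 4: the opposite sign.} By \eqref{eq:key} and \eqref{eq:royen}, $\int c^\sharp Q\,dm\le o(1)$. Put
\[
L=\frac1{MP},\qquad d\chi=L\Big(\frac{d\mu}M+\frac{db}P\Big),\qquad I(\tau)=\int_{(\tau,K+1]}Q\,dm .
\]
The measure $\chi$ is nonnegative with bounded mass, and $dL=m\,d\chi$. Since $d(M\check c)=-m\,dQ$, integration by parts gives $M\check c=\bar Q-mQ-I$. The definitions give $dc^\sharp=L\,dQ-M\check c\,d\chi$. Therefore
\begin{align*}
\int c^\sharp Q\,dm=\int I\,dc^\sharp
&=\int LI\,dQ+\int I\,(mQ+I-\bar Q)\,d\chi\\
&=\int LQ^2\,dm+\int I^2\,d\chi-\bar Q\int I\,d\chi ,
\end{align*}
where the last step integrates $\int LI\,dQ$ by parts. As $L$ is bounded away from zero and $\bar Q\to0$, we conclude that $\int Q^2dm\to0$.

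Finally, $dc=dQ/M-\check c\,d\mu/M$ integrates to
\[
c(\tau)=\frac{Q(\tau)}{M(\tau)}+\int_0^\tau\frac{I-\bar Q}{M^2}\,d\mu .
\]
Thus $\int|c|\,dm\to0$ and $c(K+1)\to0$.
\end{proof}

We may now delete the off-diagonal entries of the $\Gamma_l$. The approximating cascades then become schemes with $m_K=1$. For such a scheme write
\[
\psi(\ba)=T_\ba[\log(1+e^{\nu+f})]=\E\log(1+e^\nu\Xi),\qquad T_\ba[f]=\E\log\Xi .
\]

\subsection{Proof of Theorem~\ref{thm:free}: upper bound}

Fix a scheme $\ba$ with $m_K=1$ and weights $\theta$, and use its $m_l$ in the enriched model. Write $\Gamma^*_{1l}=a_l$, $\Gamma^*_{2l}=b_l$ and $\bar q^*_j=\sum_l\Gamma^*_{jl}$. Its overlap paths are $q_j^*(m)=\sum_{l:\,m_l\le m}\Gamma^*_{jl}$, and its functions \eqref{eq:ell} are
\[
\ell^*_j(m)=\varsigma_j-\sum_i\max(m,m_i)\Gamma^*_{ji}.
\]
They are linear between consecutive $m_l$. Define
\[
\mathcal D=\Big\{\Delta\ge0:\ \sum_l\Delta_{jl}\,\ell_j^*(m_l)=\varsigma_j\bar q_j^*,\ j=1,2\Big\},
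\]
\[
G_p=\max_{\Delta\in\mathcal D,\,y}\Big\{\F(n,p)-s^2\sum_j(y_j-\tfrac32)^2\Big\}.
\]
The original point lies in $\mathcal D$ because $\ba$ has weights $\theta$. So it suffices to prove
\begin{equation}\label{eq:two}
G_0\le-nT_\ba[f]+o(n),\qquad G_{p+1}-G_p\le\psi(\ba)+o(1),
\end{equation}
uniformly for $p+1\le\bar\gamma n$.

\emph{Step 1: the maximizers stay in a compact set.} We have $1+m\bar q_2^*\le-\ell_2^*(m)\le1+\bar q_2^*$ and $\ell_1^*\le1$. So on $\mathcal D$ the variables $\Delta_{2l}$ are bounded, $\sum m_l\Delta_{2l}$ stays away from $1$, and both sums $\sum_l\Delta_{jl}$ stay away from $0$.

Let $V_j$ be the contribution of one coordinate of response $j$ to $\F$ when $p=0$ and $h=0$. With $M_l=\varsigma_j+\sum_{i>l}m_i\Delta_{ji}$, (T1) gives
\[
-2V_j=\frac{\Delta_{j0}}{M_0}+\sum_{l\ge1}\frac1{m_l}\log\frac{M_{l-1}}{M_l}.
\]
In particular $V_1\to-\infty$ as $\sum_l\Delta_{1l}\to\infty$. The residual $x$ is at least as long as the residual on all $p$ candidates, and $\|r\|\le\|u_\alpha\|$. Hence $\F\le(n-p)V_1+Cn$ on $\mathcal D$, while $\F\ge-Cn$ at the original point. The maximum is therefore attained in a compact set that does not depend on $n$ or $p$.

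\emph{Step 2: the case $p=0$.} Fix $j$ and drop it from the notation. Put $\Lambda_l=\varsigma-\sum_{i>l}m_i\Gamma_i^*$. The contribution $T$ of coordinate $j$ to $T_\ba[f]$ satisfies
\[
2T=\frac{\Gamma_0^*}{\Lambda_0}+\sum_{l\ge1}\frac1{m_l}\log\frac{\Lambda_l}{\Lambda_{l-1}}.
\]
Let $J_l=M_l\Lambda_l>0$. Since $(J_{l-1}-J_l)/m_l=\Delta_l\Lambda_l-\Gamma_l^*M_{l-1}$, the constraint defining $\mathcal D$ reads
\[
\Delta_0\Lambda_0-\Gamma_0^*M_0=\sum_{l\ge1}(J_l-J_{l-1})/m_l .
\]
Put $\varphi_l=J_l/J_0-1-\log(J_l/J_0)$, so that $\varphi_l\ge0$ and $\varphi_0=0$. Then
\[
-2(V+T)=\sum_{l\ge1}\frac{\varphi_l-\varphi_{l-1}}{m_l}\ge0,
\]
by summation by parts, because $1/m_l$ decreases. This proves the first part of \eqref{eq:two}.

\emph{Step 3: first-order conditions.} Take any sequence $p=p_n$, and let $(\Delta,y)$ attain $G_{p+1}$. By \eqref{eq:inc},
\[
G_{p+1}-G_p\le\E\log(1+e^\nu\Xi)+o(1).
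\]
Since $|\partial\F/\partial y_j|\le s^2$, every $y_j$ lies in $[1,2]$. Maximality gives $d_j\le2s^2\delta^2$, so by \eqref{eq:stable} the systems with $p+1$ candidates are stable. The system with $p$ candidates is obtained by conditioning on $\epsilon=0$, an event whose Gibbs mass is bounded away from zero in probability. Together with \eqref{eq:hsmall}, this shows that it is stable too.

Pass to a convergent subsequence. By Lemma~\ref{lem:cav} the two systems have the same limit $(q,\bar q)$. The first-order conditions on $\mathcal D$ give multipliers $\lambda_{j,n}$ with
\[
-\frac2{n(1-\kappa')}\frac{\partial\F(n,p+1)}{\partial\Delta_{jl}}\ge\lambda_{j,n}\,\ell_j^*(m_l),
\]
with equality when $\Delta_{jl}>0$. Multiply by $\Delta_{jl}$, sum over $l$ and use \eqref{eq:euler}. This gives $\lambda_{j,n}\to\lambda_j:=\bar q_{jj}/\bar q_j^*>0$. So $\ell_j/\lambda_j\ge\ell_j^*$ at every $m_l$. As $\ell_j$ is concave and $\ell_j^*$ is linear in between,
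\begin{equation}\label{eq:dom}
\ell_j/\lambda_j\ge\ell_j^*\quad\text{on }[0,1].
\end{equation}

\emph{Step 4: comparison.} Take approximating schemes $\ba'$ with total variances $\bar q_{jj}$. Their paths $q'_j$ converge to $q_{jj}$ in $L^1$, so \eqref{eq:dom} holds for their functions $\ell_j'$ up to a uniform $o(1)$. On a common refinement of the grids, define for $t\in[0,1]$
\[
q_j^t=(1-t)q_j^*+t\,q'_j/\lambda_j,\qquad \varsigma_j^t=\varsigma_j(1-t+t/\lambda_j),
\]
with total variances $\bar q_j^*$. Let $\psi_t$ be $\psi$ for these paths, with $f$ replaced by $\xi^2/(2\varsigma_1^t)+\eta^2/(2\varsigma_2^t)$. Then $\psi_0=\psi(\ba)$ and $\psi_1=\psi(\ba')$.

Let $U_1=\epsilon\xi/\varsigma_1^t$ and $U_2=\epsilon\eta/\varsigma_2^t$. Their moments under $\E\av\cdot^+$ are bounded as in Lemma~\ref{lem:cav}, because $\ell_1^*(0)$ and $\ell_1(0)$ are positive. Let $k_j(m)$ be the conditional mean of the product of $U_j$ over two replicas that separate at the depth corresponding to $m$. By (T1) it is the second moment of a martingale along the branch. So $k_j$ is nonnegative, nondecreasing and at most $k_j(1):=\E\av{U_j^2}^+$. It is thus the distribution function of a measure on $[0,1]$ of bounded mass. Differentiation and Gaussian integration by parts give
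\[
\frac{d\psi_t}{dt}=-\frac12\sum_j\Big\{\dot\varsigma_j^t\,k_j(1)+\int_0^1\dot q_j^t\,k_j\,dm\Big\}
=-\frac12\sum_j\int_{[0,1]}\Big(\frac{\ell_j'}{\lambda_j}-\ell_j^*\Big)dk_j\le o(1).
\]
By Lemma~\ref{lem:cav}, $\lim\E\log(1+e^\nu\Xi)=\lim\psi(\ba')\le\psi(\ba)$. The sequence $p_n$ was arbitrary, so \eqref{eq:two} follows. \qed

\subsection{Proof of Theorem~\ref{thm:free}: lower bound}\label{s:lower}

Work at the original point, with $K=1$. Let the $y_j$ be independent and uniform on $[1,2]$. Let $B_n$ be the partial sums of independent Bernoulli$(\gamma)$ variables, and let $A_n$ be the mean of $\F(n,B_{n+1})$ over $y$ and $B_{n+1}$. The event $B_n>\bar\gamma n$ has exponentially small probability, and $|\F|\le Cn$. By \eqref{eq:inc}, $A_n-A_{n-1}$ is therefore, up to $o(1)$, the mean of the bounded quantity
\begin{equation}\label{eq:ass}
\gamma\,\E\log(1+e^\nu\Xi)-\E\log\Xi ,
\end{equation}
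evaluated in the system $(n,B_n,y)$.

Since $|\partial\F/\partial y_j|\le s^2$, the mean of $d_j$ over $y_j$ is at most $2s^2\delta^2$. By \eqref{eq:stable},
\[
s^{-2}\sum_j2^{-j}\,\E\av{|h_j-\E\av{h_j}|}\to0
\]
in probability over $(B_n,y)$. We can thus choose a deterministic stable sequence, with $p/n\to\gamma$, along which \eqref{eq:ass} is at most $A_n-A_{n-1}+o(1)$.

Take any convergent subsequence and its approximating schemes. At the original point, \eqref{eq:euler} reads $\theta_j\ell_j(0)=\varsigma_j\bar q_{jj}$. For the schemes this means
\[
\sum_la_l(\theta_1^{-1}+m_l)\to1,\qquad \sum_lb_l(\theta_2^{-1}-m_l)\to1 .
\]
Divide the $a_l$ and the $b_l$ by these sums. The schemes still approximate the limit, and they now have weights exactly $\theta$. By Lemma~\ref{lem:cav}, the limit of \eqref{eq:ass} is at least $\mathcal P(\theta,\nu)$.

Hence $\liminf A_n/n\ge\mathcal P(\theta,\nu)$. The increments of $\F$ in $p$ are bounded and $h$ contributes $o(n)$, so the same bound holds for $\F/n$ along any sequence with $p/n\to\gamma$. Together with the upper bound and the variance bound of Lemma~\ref{lem:mom}, this proves Theorem~\ref{thm:free}. \qed

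\subsection{Remaining proofs}\label{s:rest}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed orthonormal $v,u$, let $e_1=\|\Pi_Sv\|^2$, $e_2=\|\Pi_Su\|^2$ and $L_S=\frac12(\theta_2e_2-\theta_1e_1)$. For all $S$, the eigenvalues of $E_S$ lie in $[1-\gamma-o_P(1),1]$. Independent Gaussian vectors are asymptotically orthogonal, so Theorem~\ref{thm:free} and rotation invariance give, for every $\beta>0$,
\[
n^{-1}\log\sum_Se^{\beta(nL_S+\nu|S|)}\to\mathcal P(\beta\theta,\beta\nu).
\]
Rescale a scheme to $(m_l/\beta,\beta a_l,\beta b_l)$, adding a level with zero variances at $m=1$ if necessary. Since $0\le\beta^{-1}\log(1+e^{\beta x})-x_+\le\beta^{-1}\log2$,
\begin{equation}\label{eq:zero}
0\le\beta^{-1}\mathcal P(\beta\theta,\beta\nu)-\inf\mathcal E(\ba,\nu)\le\beta^{-1}\log2 ,
\end{equation}
where the infimum is over schemes with weights $\theta$ and $m_K\le\beta$. Letting $\beta\to\infty$, every scheme with weights $\theta$ satisfies
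\begin{equation}\label{eq:all}
\max_S(L_S+\nu|S|/n)\le\mathcal E(\ba,\nu)+o_P(1).
\end{equation}

The function $\mathcal P$ is convex in $\nu$, being a limit of convex functions. It is also an infimum of functions $\gamma\,\E\log(1+e^\nu\Xi)-\E\log\Xi$, whose second derivatives in $\nu$ are at most $1/4$. It is therefore continuously differentiable. It differs from $\gamma\log(1+e^\nu)$ by a bounded amount, so its derivative takes every value $\kappa\in(0,\gamma)$. At the corresponding $\nu$, the sum over $S$ concentrates on $|S|/n=\kappa+o(1)$. By \eqref{eq:zero}, some such $S$ has
\[
L_S\ge\inf_{\ba,\nu}\{\mathcal E(\ba,\nu)-\nu\kappa\}-\beta^{-1}\log2-o_P(1).
\]

We can adjust the size of $S$ to exactly $k$ by adding or deleting a uniformly random set $T$ of size $o(n)$. Adding $T$ lowers a residual sum of squares $\|x\|^2$ by at most $\|\bZ_T^\top x\|^2/\lambda_{\min}(\bZ^\top\bZ)$. Deleting $T$ raises it by at most $\lambda_{\max}(\bZ^\top\bZ)\|\hat\beta_T\|^2$. Both have mean $o_P(1)$ over $T$, because $\bZ^\top\bZ$ has bounded condition number. Thus
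\begin{equation}\label{eq:ground}
\max_{|S|=k}L_S\to\inf\{\mathcal E(\ba,\nu)-\nu\kappa:\ \nu\in\mathbb R,\ \ba\text{ has weights }\theta\}.
\end{equation}

This limit is homogeneous in $\theta$ and strictly decreasing in $\theta_1$. By the definition of $\zeta$, it changes sign at $\theta_1/\theta_2=e^{2\zeta}$. Hence $\max_{|S|=k}e_2/e_1\to e^{2\zeta}$. Applying this to a fine finite set of rotations of $(v,u)$ gives $\max_{|S|=k}\cond(E_S)\to e^{2\zeta}$. In particular $\zeta\ge0$, and Theorem~\ref{thm:bh} gives $|z_S-z_r|\le\zeta+o_P(1)$.

A subset that maximizes $e_2/e_1$ has $\cond(E_S)=e_2/e_1+o_P(1)$. So the off-diagonal entry of its $E_S$ tends to zero, and \eqref{eq:diag} gives $z_S\to z_0+\zeta$. Exchanging $u$ and $v$ gives $z_0-\zeta$. This proves (i), and with \eqref{eq:t} the lower bound in (ii).

For the upper bound in (ii), set $\zeta=0$ at $\kappa\in\{0,\gamma\}$. For every $\kappa\in[0,\gamma]$ and $\delta>0$ there is a pair $(\ba,\nu)$ with $\mathcal E\le\nu\kappa$ and $\frac12\log(\theta_1/\theta_2)\le\zeta+\delta$. At the two endpoints, take $K=0$ with $a_0$ slightly above $b_0$, and let $\nu\to-\infty$ or $\nu\to\infty$. By \eqref{eq:all} and the rotation argument, $|z_S-z_r|\le\zeta+2\delta+o_P(1)$ whenever $|S|/n$ lies in a small neighborhood of $\kappa$. Cover $[0,\gamma]$ by finitely many such neighborhoods and let $\delta\to0$.
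\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:r2}]
Take $v=Y/\|Y\|$, so that $R^2=1-e_1$. Since $e_2\ge0$, \eqref{eq:all} gives $\theta_1e_1\ge2(\nu\kappa-\mathcal E)-o_P(1)$ for every scheme. Conversely, apply \eqref{eq:ground} with $\theta_1=1$ and let $\theta_2\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
For the lower bound, start from $z_r=0$ and examine the candidates in order. Form $u$ and $v$ from the current residuals of $Y$ and $D$. Let $U$ and $V$ be their inner products with the normalized residual of the next candidate. These are two coordinates of a uniform unit vector in dimension $N_S$. Keep the candidate if $V^2>U^2$, which has probability $1/2$.

For any vectors $y,d$ with a positive inner product, $\|y+d\|/\|y-d\|$ is at most the cotangent of half their angle. So a kept candidate raises $z_S$ by at least
\[
\tfrac12\log\frac{1-U^2}{1-V^2}\ge\tfrac12(V^2-U^2).
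\]
The variable $\frac12(V^2-U^2)_+$ has conditional mean $1/(\pi N_S)$ and variance $O(n^{-2})$. The final subset thus has $|S|/n\to\gamma/2$ and
\[
z_S\ge\frac1\pi\int_0^\gamma\frac{dx}{1-x/2}-o_P(1).
\]
The last paragraph of the proof of Theorem~\ref{thm:main} turns this into the stated bound on $\zeta(\gamma,\gamma/2)$.

For the upper bound, take $K=0$, $\nu=0$, $a_0=1+\rho$ and $b_0=1-\rho$. In polar coordinates,
\[
\mathcal E=\frac\gamma\pi\{\sqrt{1-\rho^2}+\rho\arccos(-\rho)\}-\rho .
\]
This decreases strictly from $\gamma/\pi$ to $\gamma-1$, and vanishes at $\bar\rho$.

To get strictness, keep the weights $\theta=(1+\bar\rho,1-\bar\rho)$ and add a level with $m_1=m$, $a_1=\delta/m$ and $b_1=0$. This requires $a_0=\theta_1(1-\delta)-\delta/m$. For independent standard normal $\xi,\eta$, put $f^*=\frac12(\theta_1\xi^2-\theta_2\eta^2)$. Integrating the new level turns $f$ into
\[
f_0=f^*+\frac1{2m}\Big\{\log\frac1{1-\delta}-\frac{\delta\,\xi^2}{1-\delta}\Big\}.
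\]
As $m\to\infty$, $T_\ba[f_+]\le m^{-1}\E\log(1+e^{mf_0})=\E(f_0)_++o(1/m)$. Therefore
\[
\limsup_{m\to\infty}2m\,\mathcal E\le\gamma\delta\,\E[(1-\xi^2)1\{f^*>0\}]+O(\delta^2).
\]
This is negative for small $\delta$, since the indicator increases with $\xi^2$. By \eqref{eq:all}, $\max_Se_2/e_1$ stays below $\theta_1/\theta_2$ by a fixed margin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $U_i=Z_i\cdot u$ and $V_i=Z_i\cdot v$. Since $\|\bZ^\top\bZ/n-I\|\to0$ in probability, uniformly in $S$,
\[
E_S=I-\frac1n\sum_{i\in S}(U_i,V_i)^\top(U_i,V_i)+o_P(p/n).
\]
A first-order expansion gives $z_S=z_r+\sum_{i\in S}(V_i^2-U_i^2)/(2n)+o_P(p/n)$. The extremes of the sum are attained by keeping its positive or its negative terms. Since $\E(V_i^2-U_i^2)_+=2/\pi$, the law of large numbers and \eqref{eq:t} finish the proof.
\end{proof}

\end{document}
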